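\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\Var{\mathrm{Var}}
\def\sd{\mathrm{sd}_n}
\def\T{^{\mathrm T}}
\def\cC{\mathcal C}
\def\cM{\mathcal M}
\def\R{\mathbb R}
\def\md{\,\mathrm d}
\def\eps{\varepsilon_n}

\title{Conditional Screening for Ultra-high Dimensional Survival Data with Independent Unmeasured Risk Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genomic survival studies record many biomarkers, but rarely everything that affects prognosis. We study a Cox model whose log hazard contains an unmeasured term that is independent of the $p$ covariates and has an unknown law with a bounded first absolute moment. Such a term can hide an active covariate from Cox conditional screening under every conditioning set. We give a polynomial-time procedure that recovers these covariates without a faithfulness assumption or prior knowledge. It requires independent censoring, bounded covariates, a bounded risk score and a uniform non-degeneracy condition that allows correlated and purely discrete designs. With a sample size of order $n$, it estimates an $s$-sparse coefficient vector, up to its unidentified scale, with squared error of order $\{s\log(np)+\log^2n\}/n$. If $\log p\ge\log^2n$ and the nonzero coefficients exceed a constant multiple of $\sqrt{\log p/n}$, then iterating the procedure gives vanishing proportions of missed and false selections, and exact selection when $s\log n\le\log p$. For $\log p\ge\log^2n$ and $s\log p\log n\le n$, the error rate and the signal threshold are optimal up to constants, even when nothing is unmeasured.
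\end{abstract}

\section{Introduction}

A genomic survival study seeks the few biomarkers, among many thousands, that influence prognosis. Marginal screening (Fan and Lv, 2008; Zhao and Li, 2012) examines them one at a time, and therefore misses \emph{hidden} variables, which matter jointly but show no marginal association with survival. Following Barut et al.\ (2016), Hong, Kang and Li (2016) proposed Cox conditional screening (CoxCS), which fits each candidate together with biomarkers already known to be important. They suggested two further directions: choosing the conditioning set from the data, and extending the theory to other semiparametric models.

When the Cox model holds given the measured covariates, hidden variables can be recovered by forward regression (Hong et al., 2019) or penalized partial likelihood (Bradic et al., 2011; Huang et al., 2013; Fan et al., 2021). But some risk factors are on no assay. Omitting them generally destroys proportional hazards, even if they are independent of everything measured (Gail et al., 1984; Struthers and Kalbfleisch, 1986; Bifenzi and Jacqmin-Gadda, 2026). We show that this can make an active covariate invisible to every Cox fit, including the fit on all measured covariates. The question is whether it can still be found quickly, and with as few patients as if nothing had been omitted.

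The resulting model is the mixed proportional hazards model (Elbers and Ridder, 1982). It is a linear transformation model in which both the transformation and the error law are unknown. In fixed dimension it has been studied with a parametric frailty (Kosorok et al., 2004) and with a continuous covariate (Horowitz, 1999). Methods for single-index models also apply, each with a restriction. Rank correlation estimators (Han, 1987; Sherman, 1993; Han et al., 2017) need a continuous covariate and a nonconvex optimization. Convex estimators attain the optimal sparse rate for Gaussian designs (Plan and Vershynin, 2016; Neykov et al., 2016). For more general designs, the efficient sparse method of Dai et al.\ (2022) has error of order $n^{-1/3}$. The iterative methods of Khan et al.\ (2021) and Zarifis et al.\ (2024) assume a continuously distributed index and $p<n$.

We give a polynomial-time procedure that, in ultra-high dimension and under the conditions of Section 3.2, attains the minimax rate of the ordinary sparse Cox model. The covariates must be bounded and uniformly non-degenerate, but their law is otherwise unknown and need not have a continuous component. To our knowledge, no earlier estimator for this model has these properties. Prior knowledge enters as an initial conditioning set, which may be empty or wrong and is then corrected from the data.

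A small example shows why discrete covariates, such as genotypes, call for a new argument. Let $(Z_1,Z_2)$ take the values $(0,0)$, $(1,1)$ and $(2,0)$. The coefficient vectors $(1,0)$ and $(1,1/2)$ rank these groups in the same order. Neither rank correlation nor a single regression function with an unknown monotone link can decide whether $Z_2$ is active. The three complete survival curves do decide it, and our estimator learns the ratio of the coefficients with error of order $n^{-1/2}\log n$.

Two tools drive the theory. The first is an identity for triples of subjects that cancels both unknown functions. It gives a stability inequality with an absolute constant for every covariate distribution. Related qualitative uniqueness results are due to Levine (1970) and Abbring and Ridder (2015). The second is a score built from the \emph{inverse} link, whose inner product with the true parameter is positive at every wrong fit, up to sampling error. This develops the idea behind the Isotron (Kalai and Sastry, 2009; Kakade et al., 2011); see also Juditsky and Nemirovski (2019). We combine these tools with the regret bound of Zinkevich (2003) and the multi-stage relaxation of Zhang (2010).

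Section 2 presents the model and the procedure, and Section 3 states the results. Section 4 discusses their limits. Proofs are in the Appendix.

\section{Model}

\subsection{The Cox Model with Unmeasured Risk Factors}

Let $Z\in\R^p$ be the covariate vector, $T$ the survival time and $C$ the censoring time. We observe $2n$ independent copies of $(Z,X,\delta)$, where $X=\min(T,C)$ and $\delta=1\{T\le C\}$. An unobserved variable $W$, independent of $Z$, collects the unmeasured risk factors:
\begin{equation}\label{model}
\P(T>t\mid Z,W)=\exp\{-\Lambda_0(t)e^{\alpha\T Z+W}\}.
\end{equation}
The vector $\alpha$, the function $\Lambda_0$ and the law of $W$ are unknown. Averaging over $W$ gives
\begin{equation}\label{transf}
\P(T\le t\mid Z)=F\{\log\Lambda_0(t)+\alpha\T Z\},
\end{equation}
with $F(y)=1-\E\exp(-e^{y+W})$. The length of $\alpha$ is not identified, since a positive stable $e^W$ produces another Cox model with rescaled coefficients (Hougaard, 1986). Our targets are its direction and its support.

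Put $Q(y)=\E F(y+\alpha\T Z)$ and $H=Q^{-1}$. Given $Z=z$, the probability of failure by the $u$th quantile of $T$ is
\[
f^*(u,z)=F\{H(u)+\alpha\T z\}.
\]

\subsection{Conditional Screening with an Unknown Link}

Let $K\ge2$ be the bound in Section 3.2, $L$ a large constant and $\lambda>0$ a penalty level. Set $u_1=1/(2K)$, $u_0=u_1e^{-2K-1}$, $D=\lceil L\log n\rceil$, and
\[
I=[u_0,u_1],\qquad J=[y_0,y_1]=\big[e^{-2K}u_0,\ 1-(1-u_1)^{\exp(2K)}\big].
\]

\emph{Responses.} From subjects $n+1,\dots,2n$, compute the Kaplan--Meier estimates $\widehat F_T$ and $\widehat S_C$ of $F_T(t)=\P(T\le t)$ and $S_C(t)=\P(C>t)$. Let $\widehat t(u)=\inf\{t:\widehat F_T(t)\ge u\}$. For $i\le n$ and $u\in I$, define
\[
Y_i(u)=\delta_i\,1\{X_i\le\widehat t(u)\}/\widehat S_C(X_i-).
\]
From now on, sums over $i$ run from $1$ to $n$.

\emph{Scale.} Let $\bar Z$ be the mean of $Z_1,\dots,Z_n$ and $\sd(b)^2=n^{-1}\sum_i\{b\T(Z_i-\bar Z)\}^2$. Marginal screening statistics are used only to fix a scale:
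\[
\widehat m=\frac1n\sum_i(Z_i-\bar Z)Y_i(u_1),\qquad
\widehat\rho=\max_{\|b\|_1\le n}\{\widehat m\T b-\sd(b)^2-\lambda\|b\|_1\}.
\]

\emph{Working models.} A parameter is a triple $\theta=(a,G,\beta)$, where $a$ and $G$ are polynomials of degree at most $D$ and $\beta\in\R^p$. Parameters carry the inner product $\langle\cdot,\cdot\rangle$ of $L^2(J)\times L^2(I)\times\R^p$. Extend $a$ outside $J$ by its values at the endpoints, and put $\psi_a(y)=\int_{y_0}^ya(v)\md v$. When $a>0$ on $J$, the fitted value is
\[
f_\theta(u,z)=\psi_a^{-1}\{G(u)+\beta\T z\}.
\]
Let $\Theta_0$ be the convex set of parameters satisfying
\[
L^{-1}\le a\le L\text{ on }J,\quad |G|\le L\text{ on }I,\quad \max_i|\beta\T Z_i|\le L,\quad\|\beta\|_1\le n,
\]
and let $\Theta=\{\theta\in\Theta_0:\widehat m\T\beta=\widehat\rho\}$.

\emph{Screening statistics.} The score $V(\theta)$ is the vector that represents the following linear function of $\tilde\theta=(\tilde a,\tilde G,\tilde\beta)$:
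\begin{equation}\label{score}
\langle V(\theta),\tilde\theta\rangle=\frac1n\sum_i\int_I\{Y_i(u)-f_\theta(u,Z_i)\}
\big[\tilde G(u)+\tilde\beta\T Z_i-\psi_{\tilde a}\{f_\theta(u,Z_i)\}\big]\md u.
\end{equation}
Its coordinate for covariate $j$ is the average product of $Z_{ij}$ with the integrated residual. It measures the contribution of that covariate given the current fit.

\emph{Fit given a conditioning set.} For $\cC\subseteq\{1,\dots,p\}$, only the coefficients $\beta_{-\cC}$ outside $\cC$ are penalized. Start from any $\theta^1\in\Theta$ and iterate
\begin{equation}\label{update}
\theta^{t+1}=\Pi_\Theta\big[\theta^t+(n^2p)^{-1}\{V(\theta^t)-\lambda\zeta^t\}\big],
\end{equation}
where $\Pi_\Theta$ is the projection onto $\Theta$ and $\zeta^t$ is a subgradient of $\theta\mapsto\|\beta_{-\cC}\|_1$ at $\theta^t$. Let $\widehat\beta(\cC)$ be the average of the first $n^5p$ iterates $\beta^t$. If $\Theta$ is empty or a response is undefined, put $\widehat\beta(\cC)=0$.

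\emph{Updating the conditioning set.} Given an initial set $\cC_0$ and a threshold $\gamma$, let
\begin{equation}\label{select}
\cC_{k+1}=\{j:|\widehat\beta_j(\cC_k)|\ge\gamma\}.
\end{equation}

Bounds on a univariate polynomial over an interval can be written as semidefinite constraints. Each fit therefore consists of polynomially many one-dimensional integrals and convex programs of polynomial size. This is what we mean by polynomial time; as usual, the analysis treats these operations as exact.

\section{Theoretical Results}

\subsection{Definitions and Basic Properties}

\begin{definition}
Let $\cM=\{j:\alpha_j\ne0\}$ and $s=|\cM|\ge1$. With $\triangle$ denoting symmetric difference, put
\[
\lambda_n^2=\frac{\log(np)}n,\qquad \eps^2=\frac{(s+\log n)\log n}n,\qquad
r(\cC)^2=\lambda^2|\cC\triangle\cM|+\eps^2 .
\]
\end{definition}

For functions of $u$ indexed by subjects, write $\langle f,g\rangle_n=n^{-1}\sum_i\int_If_i(u)g_i(u)\md u$, with norm $\|\cdot\|_n$. A function of $(u,z)$ is evaluated at $z=Z_i$.

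\begin{proposition}\label{prop}
Let $\theta\in\Theta_0$, and let $\theta^\circ=(a^\circ,G^\circ,\beta^\circ)$ satisfy $a^\circ\ge c>0$ on $J$. Put $\Delta_\theta=\psi_{a^\circ}(f_{\theta^\circ})-\psi_{a^\circ}(f_\theta)$. Then $\langle V(\theta),\theta\rangle=0$ and
\[
\langle V(\theta),\theta^\circ\rangle\ge c\|f_{\theta^\circ}-f_\theta\|_n^2+\langle Y-f_{\theta^\circ},\Delta_\theta\rangle_n .
\]
\end{proposition}

Indeed, the square bracket in \eqref{score} vanishes for $\tilde\theta=\theta$ and equals $\Delta_\theta$ for $\tilde\theta=\theta^\circ$, and $\psi_{a^\circ}$ has slope at least $c$. This property takes the place of convexity.

\subsection{Regularity Conditions}

\begin{condition}
$W$ is independent of $Z$ and $\E|W|\le K$. The function $\Lambda_0$ is continuous and nondecreasing, with $\Lambda_0(0)=0$.
\end{condition}

\begin{condition}
$C$ is independent of $(T,Z)$. For some $\tau$, $\P(T\le\tau)\ge1/K$ and $\P(C>\tau)\ge1/K$.
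\end{condition}

\begin{condition}
Almost surely $\max_j|Z_j|\le K$ and $|\alpha\T Z|\le K$. For all $b\in\R^p$,
\[
\E|b\T(Z-\E Z)|\ge\|b\|_2/K.
\]
\end{condition}

The frailty $e^W$ need not have any moment. By H\"older's inequality, the last display holds for some $K$ if the smallest eigenvalue of $\Var(Z)$ is bounded below and linear combinations of $Z$ have bounded kurtosis. For a fixed bounded design it says only that $\Var(Z)$ is nonsingular. The largest eigenvalue is unrestricted, and nothing is assumed about marginal associations with survival.

\subsection{Properties on Population Level}

For $j\notin\cC$, let $b_j(\cC)$ be the coefficient of $Z_j$ that maximizes the limiting partial likelihood of the Cox model with covariates $(Z_\cC,Z_j)$. This is the quantity that CoxCS estimates.

\begin{theorem}\label{fail}
There is a model satisfying Conditions 1--3 for some $K$, with $p=2$ and a two-valued $W$, in which $\alpha_2\ne0$ but $b_2(\emptyset)=b_2(\{1\})=0$. There is another in which $\alpha_2=0$ but $b_2(\{1\})\ne0$.
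\end{theorem}

The information that these fits lose is still present in the survival curves.

\begin{theorem}\label{three}
Let $Z$ have any distribution, and let $x=x(Z)$ and $d=d(Z)$ be bounded, with $|x|\le K$. For every compact interval $I'$ of length at least $2K+1$ and all continuous functions $g$ and $h$,
\[
\min_{t\in\R}\Var(d-tx)\le3\,\E\int_{I'}\{h(y+x)-g(y)-d\}^2\md y .
\]
\end{theorem}

Take $x=\alpha\T Z$, $d=\beta\T Z$, $h=\psi_a\circ F$ and $g=G\circ Q$. At $y=H(u)$, the expression in braces is $\psi_a(f^*)-\psi_a(f_\theta)$. So any working model that fits the survival curves has a risk score nearly proportional to the true one. The link and the transformation need not be estimated consistently, or even be identified.

\subsection{Properties on Sample Level}

\begin{theorem}\label{main}
Suppose Conditions 1--3 hold and $L$ exceeds a constant depending on $K$. There are constants $B\ge A\ge1$ and $B'$, depending only on $K$ and $L$, with the following properties.
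\begin{enumerate}
\item Let $\lambda\ge A\lambda_n$ and $\|\alpha\|_2\ge A\lambda\sqrt s$. With probability at least $1-B/n$ there is $\eta\in[1/B,B]$ such that
\[
\|\widehat\beta(\cC)-\eta\alpha\|_2\le B\,r(\cC)
\]
simultaneously for all $\cC$ with $r(\cC)\le\|\alpha\|_2/A$.
\item For $\lambda=A\lambda_n$, with no condition on the signal strength,
\[
\E\min_{t\in\R}\|t\widehat\beta(\emptyset)-\alpha\|_2^2\le B'\,\frac{s\log(np)+\log^2n}n .
\]
\end{enumerate}
\end{theorem}

Part 1 shows what prior knowledge contributes. With $\lambda=A\lambda_n$, the factor $\log p$ is paid only for active variables outside the conditioning set and inactive variables inside it.

\subsection{Controlling Missed and False Selections}

\begin{theorem}\label{selection}
In the setting of Theorem \ref{main}, let $\lambda\ge\max(A\lambda_n,n^{-1/2}\log n)$ and $\gamma=2B\lambda$, and suppose $\min_{j\in\cM}|\alpha_j|\ge4B^2\lambda$. With probability at least $1-B/n$, for every initial set with $|\cC_0|\le s$ and every $k>\log_4(6s)$, the sets \eqref{select} satisfy
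\[
\frac{|\cC_k\triangle\cM|}s\le\frac{\log n}{n\lambda^2},
\qquad\text{and}\qquad\cC_k=\cM\ \text{ if }\ s\log n\le n\lambda^2 .
\]
\end{theorem}

If $\log p\ge\log^2n$, we may take $\lambda=A\lambda_n$. Signals above a constant multiple of $\sqrt{\log p/n}$ then give an error proportion of at most $\log n/\log p$, and no errors when $s\log n\le\log p$. In the customary parametrization, suppose $\min_{j\in\cM}|\alpha_j|\ge c\,n^{-\kappa}$ with $0\le\kappa<1/2$. Taking $\lambda=c\,n^{-\kappa}/(4B^2)$ gives sure screening with no false selections, with probability tending to one, whenever $\log p+s\log n=o(n^{1-2\kappa})$.

\subsection{Optimality and Other Transformation Models}

\begin{theorem}\label{lower}
Let $n$ and $p$ exceed an absolute constant, $s\le p^{1/3}$ and $s\log p\log n\le n$. Consider the models satisfying Conditions 1--3 with $W=0$, $\Lambda_0(t)=t$, no censoring, and $s$ nonzero coefficients, all equal to $\frac18\sqrt{\log p/n}$. Every rule that selects at most $p^{1/3}$ variables misses, in one of these models, at least $s/2$ active variables on average. Every estimator $\tilde\beta$ satisfies, in one of these models,
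\[
\E\min_{t\in\R}\|t\tilde\beta-\alpha\|_2^2\ge\frac{s\log p}{256\,n}.
\]
\end{theorem}

Thus, when $\log p\ge\log^2n$ and $s\log p\log n\le n$, independent unmeasured risk factors change the minimax error and the screening threshold only by constant factors. The method also applies beyond the Cox model.

\begin{theorem}\label{general}
Suppose \eqref{transf} holds, where $\Lambda_0$ is as in Condition 1 and $F$ is any distribution function with a positive density that has $\ell\ge1$ bounded derivatives. Suppose Conditions 2 and 3 hold. Take $u_0$ small enough, $J\subset(0,1)$ large enough and $D=\lceil(n/\log n)^{1/(2\ell+1)}\rceil$. Then Theorem \ref{main} holds with $\eps^2=(s+D)\log n/n$, with $D\log n$ in place of $\log^2n$ in part 2, and with constants that also depend on $F$, $\ell$, $u_0$ and $J$.
\end{theorem}

\section{Discussion}

Conditioning on additional covariates cannot always repair a Cox model that omits a risk factor. Conditioning on a fitted risk score through a flexible link does repair it under Conditions 1--3, and the conditioning set can then be learned in $O(\log s)$ rounds.

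Several questions remain. Our proofs use the independence of $W$ and of the censoring time from the covariates, so they do not cover confounding or covariate-dependent censoring. Exact selection at the threshold $\sqrt{\log p/n}$ is proved only for $s\log n\le\log p$; beyond that range we obtain a vanishing proportion of errors. We do not know whether the term $\log^2n$ is necessary when $p$ is small. Finally, the constants and the number of updates were chosen for the proofs. A practical implementation would need its own tuning and a numerical study, which we have not undertaken.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbring, J. H. and Ridder, G. (2015). Regular variation and the identification of generalized accelerated failure-time models. \emph{Econometric Theory} 31.

Barut, E., Fan, J. and Verhasselt, A. (2016). Conditional sure independence screening. \emph{J. Amer. Statist. Assoc.} 111.

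Bifenzi, A. and Jacqmin-Gadda, H. (2026). Built-in selection bias in proportional hazards models with omitted covariates: simulation evidence and alternative approaches. arXiv:2606.19982.

Bitouz\'e, D., Laurent, B. and Massart, P. (1999). A Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier estimator. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35.

Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. \emph{Ann. Statist.} 39.

Dai, R., Song, H., Barber, R. F. and Raskutti, G. (2022). Convergence guarantee for the sparse monotone single index model. \emph{Electron. J. Stat.} 16.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Rev. Econ. Stud.} 49.

Fan, J., Gong, W. and Sun, Q. (2021). A provable two-stage algorithm for penalized hazards regression. arXiv:2107.02730.

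Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B} 70.

Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. \emph{Biometrika} 71.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model. \emph{J. Econometrics} 35.

Han, F., Ji, H., Ji, Z. and Wang, H. (2017). A provable smoothing approach for high dimensional generalized regression with applications in genomics. \emph{Electron. J. Stat.} 11.

Hong, H. G., Kang, J. and Li, Y. (2016). Conditional screening for ultra-high dimensional covariates with survival outcomes. arXiv:1603.06145.

Hong, H. G., Zheng, Q. and Li, Y. (2019). Forward regression for Cox models with high-dimensional covariates. \emph{J. Multivariate Anal.} 173.

Horowitz, J. L. (1999). Semiparametric estimation of a proportional hazard model with unobserved heterogeneity. \emph{Econometrica} 67.

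Hougaard, P. (1986). Survival models for heterogeneous populations derived from stable distributions. \emph{Biometrika} 73.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. \emph{Ann. Statist.} 41.

Juditsky, A. and Nemirovski, A. (2019). Signal recovery by stochastic optimization. \emph{Autom. Remote Control} 80.

Kakade, S., Kalai, A. T., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}.

Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. \emph{COLT}.

Khan, S., Lan, X., Tamer, E. and Yao, Q. (2021). Estimating high dimensional monotone index models by iterative convex optimization. Preprint.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33.

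Kosorok, M. R., Lee, B. L. and Fine, J. P. (2004). Robust inference for univariate proportional hazards frailty regression models. \emph{Ann. Statist.} 32.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Levine, M. V. (1970). Transformations that render curves parallel. \emph{J. Math. Psych.} 7.

Neykov, M., Liu, J. S. and Cai, T. (2016). $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. \emph{J. Mach. Learn. Res.} 17.

Plan, Y. and Vershynin, R. (2016). The generalized Lasso with non-linear observations. \emph{IEEE Trans. Inform. Theory} 62.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. \emph{Econometrica} 61.

Struthers, C. A. and Kalbfleisch, J. D. (1986). Misspecified proportional hazard models. \emph{Biometrika} 73.

Zarifis, N., Wang, P., Diakonikolas, I. and Diakonikolas, J. (2024). Robustly learning single-index models via alignment sharpness. \emph{ICML}.

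Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. \emph{J. Mach. Learn. Res.} 11.

Zhao, S. D. and Li, Y. (2012). Principled sure independence screening for Cox models with ultra-high-dimensional covariates. \emph{J. Multivariate Anal.} 105.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}.
\par}

\section{Appendix}

\subsection{Proof of Theorem \ref{fail}}

Let $Z_1$ be uniform on $\{-1,0,1\}$, $\alpha_1=1$ and $\Lambda_0(t)=t$. Let $e^W$ be uniform on $\{1/2,3/2\}$, and let $C$ equal a small constant $\tau_0$. In the models below the hazards are bounded above and below and the design is nonsingular. Each limiting partial log likelihood is therefore strictly concave and has a unique maximizer, which depends continuously on the model.

Let $b$ and $\Lambda$ be the limiting coefficient and Breslow cumulative hazard of the fit on $Z_\cC$. Write $M_0$ and $M_1$ for the residual $\delta-e^{b\T Z_\cC}\Lambda(X)$ when $\cC=\emptyset$ and $\cC=\{1\}$, respectively. The score for adding $Z_2$ is $\E(Z_2M_k)$. Hence $b_2(\cC)=0$ exactly when the corresponding expectation is zero.

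First let $\alpha_2=0$, and put $\mu_k(z)=\E(M_k\mid Z_1=z)$. The residual $M_0$ decreases with $T$, and $T$ decreases stochastically with $Z_1$, so $\E\{Z_1\mu_0(Z_1)\}>0$. The score equation gives $\E\{Z_1\mu_1(Z_1)\}=0$.

We claim that $\mu_1\not\equiv0$ for small $\tau_0$. In the fit on $Z_1$, the derivative of $\Lambda$ on $[0,\tau_0]$ is a constant times $1+O(\tau_0)$. As $\E e^W=1$ and $\E e^{2W}=5/4$,
\begin{align*}
\E(\delta\mid Z_1=z)&=\tau_0e^z\{1-\tfrac58\tau_0e^z+O(\tau_0^2)\},\\
\E\{e^{bZ_1}\Lambda(X)\mid Z_1=z\}&=e^{bz}\Lambda(\tau_0)\{1-\tfrac12\tau_0e^z+O(\tau_0^2)\}.
\end{align*}
If these agreed for all three $z$, the second difference of their logarithms would give $\tau_0(e-2+e^{-1})/8=O(\tau_0^2)$, which is false for small $\tau_0$. Fix such a $\tau_0$. Then $\mu_0$ and $\mu_1$ are linearly independent, and their Gram matrix $\Gamma$ is invertible.

For $v=(v_0,v_1)$ in the closed unit disc, let $Z_2=\xi+v_0\mu_0(Z_1)+v_1\mu_1(Z_1)$, where $\xi$ is an independent random sign. The map $\Phi(v,\alpha_2)=(\E Z_2M_0,\E Z_2M_1)$ is continuous, and $\Phi(v,0)=\Gamma v$. The choice $v=(0,1)$, $\alpha_2=0$ proves the second assertion. For small $\alpha_2\ne0$, the map $v\mapsto v-\Gamma^{-1}\Phi(v,\alpha_2)$ sends the disc into itself. Brouwer's theorem gives a $v$ with $\Phi(v,\alpha_2)=0$, which proves the first. \qed

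\subsection{Proof of Theorem \ref{three}}

If $x$ is constant, the right side is at least $3|I'|\Var(d)$. So assume $\Var(x)>0$. Choose $y_*$ with $[y_*-K,y_*+1+K]\subseteq I'$, and let $\phi(y)=\min\{(y-y_*)_+,1\}$. Take independent copies $(x_k,d_k)$, $k=1,2,3$, and define
\begin{align*}
\omega_1(y)&=\phi(y-x_3)-\phi(y-x_2),\\
\omega_2(y)&=\phi(y-x_1)-\phi(y-x_3),\\
\omega_3(y)&=\phi(y-x_2)-\phi(y-x_1).
\end{align*}
These functions vanish outside $I'$. For every $y$, terms cancel in pairs to give
\[
\sum_k\omega_k(y)=0,\qquad\sum_k\omega_k(y-x_k)=0 .
\]
The function $\omega_1$ has constant sign, integral $x_2-x_3$ and absolute value at most $|x_2-x_3|$. Thus $\int\omega_1^2\le(x_2-x_3)^2$. The same statements hold cyclically.

Put $e_k(y)=h(y+x_k)-g(y)-d_k$. The two cancellations remove $g$ and $h$, so
\[
-\sum_k\int_{I'}\omega_ke_k=(x_2-x_3)d_1+(x_3-x_1)d_2+(x_1-x_2)d_3=:\Omega .
\]
Since $\omega_k$ is independent of $e_k$, the Cauchy--Schwarz inequality gives
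\[
\E\Omega^2\le3\sum_k\Big(\E\int\omega_k^2\Big)\Big(\E\int_{I'}e_k^2\Big)\le18\,\Var(x)\,\E\int_{I'}e_1^2 .
\]
Up to sign, $\Omega$ is the determinant with independent rows $(1,x_k,d_k)$. Expanding its square shows that $\E\Omega^2$ is $3!$ times the determinant of the second moment matrix of $(1,x,d)$. That is, $\E\Omega^2=6\,\Var(x)\min_t\Var(d-tx)$. Dividing by $6\,\Var(x)$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{main}}

In this subsection $c$ and $C$ denote positive constants, which may change from line to line and do not depend on $A$. In Lemmas \ref{approx}--\ref{design} they depend only on $K$; afterwards they may also depend on $L$. We choose $L$, then $A$, then $B$ large enough. We may assume that $n$ is large, since otherwise the assertions follow by enlarging $B$ and $B'$.

Condition 3 gives $\|\alpha\|_2\le2K^2$. Under the hypotheses of part 1, which we assume until the last paragraph,
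\begin{equation}\label{small}
\lambda\sqrt s\le2K^2/A\le1,\qquad\|\alpha\|_1\le C\sqrt n .
\end{equation}

We use three published inequalities.
\begin{itemize}
\item[(K)] For a Kaplan--Meier estimate from $n$ subjects under independent censoring, $\P\{\sqrt n\sup_tS_C(t)|\widehat F_T(t)-F_T(t)|>x\}\le2.5\,e^{-2x^2+C_0x}$ for all $x>0$, with $C_0$ absolute (Bitouz\'e et al., 1999).
\item[(S)] Let $(\varphi_i,z_i)$ be independent, where $\|z_i\|_\infty\le2K$ and each $\varphi_i$ is a random $1$-Lipschitz function with $\varphi_i(0)=0$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
\[
\E\sup_{\|b\|_1\le R}\Big|\frac1n\sum_i\{\varphi_i(b\T z_i)-\E\varphi_i(b\T z_i)\}\Big|\le CR\sqrt{\log(2p)/n}.
\]
\item[(T)] Let $S$ be the supremum of a separable family of sums of $n$ independent centered terms. Suppose the terms are bounded by $b_0$ and each sum has variance at most $v$. Then $S\le2\E S+C_0(\sqrt{vx}+b_0x)$ with probability at least $1-e^{-x}$, with $C_0$ absolute (Klein and Rio, 2005).
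\end{itemize}

\begin{lemma}\label{approx}
\emph{(a)} $H(u_1)-H(u_0)\ge2K+1$.

\emph{(b)} On $[u_0/2,1/2]$, $|H|\le C$ and $0<H'\le C$. Also $F'\le C$ everywhere, and $F'\{H(u)+x\}\ge c$ for $u\in I$ and $|x|\le K$.

\emph{(c)} There is a nonrandom parameter $\theta^\circ=(a^\circ,G^\circ,\alpha)$ with $c\le a^\circ\le C$ on $J$ and $|G^\circ|\le C$ on $I$, such that $|f_{\theta^\circ}(u,z)-f^*(u,z)|\le C\eps$ whenever $u\in I$ and $|\alpha\T z|\le K$.
\end{lemma}

\begin{proof}
For $x\ge0$, concavity and Jensen's inequality give
\[
F(y+x)\le e^xF(y),\qquad1-F(y+x)\ge\{1-F(y)\}^{\exp(x)}.
\]
The first inequality also holds for $Q$, and yields (a). Since $F\{H(u)-K\}\le u\le F\{H(u)+K\}$, the two together show that $f^*(u,z)\in J$.

The function $F$ is the distribution function of $\log E_0-W$, with $E_0$ standard exponential and independent of $W$. Thus $F$ and $Q$ have first absolute moments at most $C$. By Markov's inequality, their inverses are uniformly bounded on each compact subinterval of $(0,1)$. Moreover $F'(y)=\E\exp(y+W-e^{y+W})\le1$. Since $\P(|W|\le2K)\ge1/2$, both $F'$ and $Q'$ are uniformly bounded below on each compact set. This proves (b).

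The functions $F$ and $Q$ are holomorphic and bounded by $2$ on the strip $|\mathrm{Im}\,y|<\pi/2$. By Cauchy's estimates and the lower bounds on their derivatives, they are injective on discs of radius $c$ around the relevant real points, and the images contain discs of a fixed radius. The local inverses agree on the real line and hence on overlaps. Therefore $(F^{-1})'$ and $H$ extend holomorphically, with bound $C$, to the complex $c$-neighborhoods of $J$ and $I$.

By Bernstein's theorem, such functions are within $Ce^{-cD}$ of polynomials of degree $D$ on those intervals. For large $L$ this error is at most $C/n$. Let $a^\circ$ approximate $(F^{-1})'$, and let $G^\circ$ approximate $H-F^{-1}(y_0)$. Then
\[
\psi_{a^\circ}(f^*)=F^{-1}(f^*)-F^{-1}(y_0)+O(1/n)=G^\circ(u)+\alpha\T z+O(1/n).
\]
Applying the Lipschitz function $\psi_{a^\circ}^{-1}$ proves (c).
\end{proof}

Let $\bar Y_i(u)$ be the conditional mean of $Y_i(u)$ given $Z_i$ and subjects $n+1,\dots,2n$.

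\begin{lemma}\label{km}
On an event of probability at least $1-C/n$ determined by subjects $n+1,\dots,2n$, we have $|Y_i(u)|\le C$ and $|\bar Y_i(u)-f^*(u,Z_i)|\le C\sqrt{\log n/n}$ for all $i\le n$ and $u\in I$.
\end{lemma}

\begin{proof}
As $F_T$ is continuous, we may decrease $\tau$ so that $F_T(\tau)=1/K\le1/2$. Apply (K) to $\widehat F_T$ and, with the roles of failure and censoring exchanged, to $\widehat S_C$. With the stated probability, both errors are at most $e_n=C\sqrt{\log n/n}$ on $[0,\tau]$. Then $\widehat t(u)\le\tau$ and $|F_T\{\widehat t(u)\}-u|\le e_n$ for $u\in I$, and $Y_i$ is bounded. By Condition 2,
\[
\bar Y_i(u)=\int_0^{\widehat t(u)}\frac{S_C(t-)}{\widehat S_C(t-)}\,\P(T\in\mathrm dt\mid Z_i)
=f^*\big(F_T\{\widehat t(u)\},Z_i\big)+O(e_n).
\]
Lemma \ref{approx}(b) completes the proof.
\end{proof}

We work on this event from now on. Put $\sigma=\sd(\alpha)$.

\begin{lemma}\label{design}
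With probability at least $1-C/n$, for all $b\in\R^p$,
\begin{align}
\|b\|_2&\le2K\,\sd(b)+C\lambda_n\|b_{-\cM}\|_1,\label{re}\\
|\widehat m\T b|&\le C\sigma\,\sd(b)+\lambda\|b\|_1,\label{mb}
\end{align}
and both $\widehat m\T\alpha$ and $\widehat\rho$ lie in $[c\sigma^2,C\sigma^2]$.
\end{lemma}

\begin{proof}
Apply (S) with $\varphi_i=|\cdot|$ and $z_i=Z_i-\E Z$, followed by the bounded differences inequality, and apply Hoeffding's inequality to $\bar Z$. With the stated probability, Condition 3 then gives, for all $b$,
\[
\sd(b)\ge\frac1n\sum_i|b\T(Z_i-\bar Z)|\ge\|b\|_2/K-C\lambda_n\|b\|_1 .
\]
Since $\|b\|_1\le\sqrt s\|b\|_2+\|b_{-\cM}\|_1$, this and \eqref{small} imply \eqref{re} for large $A$. In particular $\|\alpha\|_2\le2K\sigma$.

Let $m=n^{-1}\sum_i(Z_i-\bar Z)f^*(u_1,Z_i)$. Hoeffding's inequality given the covariates, together with Lemma \ref{km}, shows that $\|\widehat m-m\|_\infty\le C\lambda_n\le\lambda$ with the stated probability. By Lemma \ref{approx}(b), $f^*(u_1,z)$ is a function of $\alpha\T z$ with slope in $[c,C]$. Hence $|m\T b|\le C\sigma\,\sd(b)$ and $m\T\alpha\ge c\sigma^2$.

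The first of these bounds gives \eqref{mb}, and thus $\widehat\rho\le C\sigma^2$. Next, $\lambda\|\alpha\|_1\le\|\alpha\|_2^2/A\le4K^2\sigma^2/A$. For large $A$ it follows that $\widehat m\T\alpha\le C\sigma^2$ and $\widehat m\T\alpha-\lambda\|\alpha\|_1\ge c\sigma^2$. Taking $b=c\alpha/2$ in the definition of $\widehat\rho$ gives $\widehat\rho\ge c^2\sigma^2/4$.
\end{proof}

For $\theta\in\Theta_0$, put $R_\theta=\|\beta_{-\cM}\|_1$. Define $\Delta_\theta$ as in Proposition \ref{prop}, using the parameter $\theta^\circ$ of Lemma \ref{approx}.

\begin{lemma}\label{noise}
With probability at least $1-1/n$, for all $\theta\in\Theta_0$,
\[
\langle\bar Y-Y,\Delta_\theta\rangle_n\le C\big(\lambda_nR_\theta+\eps\|\Delta_\theta\|_n+\eps^2\big).
\]
\end{lemma}

\begin{proof}
Condition on the covariates and on subjects $n+1,\dots,2n$. Then $\Theta_0$ is fixed, and the processes $\bar Y_i-Y_i$ are independent, centered and bounded.

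Take a $1/n$-net of the admissible triples $(a,G,\beta_\cM)$, using the supremum norms for $a$ and $G$ and the $\ell_1$ norm for $\beta_\cM$. By a volume comparison, the logarithm of its size is at most $C(s+D)\log n\le Cn\eps^2$. Moving to the nearest net point, with $\beta_{-\cM}$ unchanged, alters each $\Delta_\theta(u,Z_i)$ by at most $C/n$ and leaves $\max_i|\beta\T Z_i|\le L+K$.

Fix a net point and numbers $R,\varrho>0$. Let $S$ be the supremum of $\langle\bar Y-Y,\Delta_\theta\rangle_n$ over those $b=\beta_{-\cM}$ for which $\|b\|_1\le R$, $\|\Delta_\theta\|_n\le\varrho$ and $\max_i|\beta\T Z_i|\le L+K$. Empty classes are ignored. Since $\psi_{a^\circ}\circ\psi_a^{-1}$ is $C$-Lipschitz on $\R$,
\[
\langle\bar Y-Y,\Delta_\theta\rangle_n=\frac1n\sum_i\varphi_i(b\T Z_{i,-\cM})
\]
for independent $C$-Lipschitz random functions $\varphi_i$ that have mean zero at each point. Subtracting the centered variable $n^{-1}\sum_i\varphi_i(0)$ does not change $\E S$, so (S) gives $\E S\le CR\lambda_n$. On this class the terms are bounded by $C$, and their sum has variance at most $Cn\varrho^2$. By (T), with probability at least $1-e^{-x}$,
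\[
S\le C\big(R\lambda_n+\varrho\sqrt{x/n}+x/n\big).
\]
Let $x$ be a large multiple of $n\eps^2$. Take a union bound over the net and over the $O(\log^2n)$ pairs $(R,\varrho)$ of the form $(2^j/n,2^k/n)$ with $j,k\ge0$, $R\le2n$ and $\varrho\le C$. Every $\theta\in\Theta_0$, after moving to the net, belongs to a class with $R\le2R_\theta+1/n$ and $\varrho\le2\|\Delta_\theta\|_n+C/n$. The claim follows because $1/n\le\eps^2$.
\end{proof}

We now prove part 1 on the intersection of these events. They do not depend on $\cC$, and the rest of the argument is deterministic.

Let $\eta=\widehat\rho/\widehat m\T\alpha$. By Lemma \ref{design}, $\eta$ is bounded above and below by positive constants depending only on $K$. By Lemma \ref{approx}(c) and \eqref{small}, $\theta^*=\eta\theta^\circ$ belongs to $\Theta$ when $L$ is large. Write $d_\theta=\|f_\theta-f^*\|_n$.

\emph{Step 1: the score.} We have $\|\Delta_\theta\|_n\le C\|f_{\theta^\circ}-f_\theta\|_n$. Lemmas \ref{approx} and \ref{km} give $\|f_{\theta^\circ}-f^*\|_n+\|\bar Y-f_{\theta^\circ}\|_n\le C\eps$. Insert these bounds and Lemma \ref{noise} into Proposition \ref{prop}, and multiply by $\eta$. If $A$ is large, we obtain
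\begin{equation}\label{step1}
\langle V(\theta),\theta^*-\theta\rangle\ge c\,d_\theta^2-\tfrac12\lambda R_\theta-C\eps^2\qquad(\theta\in\Theta).
\end{equation}

\emph{Step 2: from fitted values to coefficients.} Fix $\theta\in\Theta$. Apply Theorem \ref{three} to the empirical distribution of $Z_1,\dots,Z_n$, with $I'=H(I)$ and the choices listed after that theorem. By Lemma \ref{approx}(a,b), we can write $\beta=t\alpha+b$ with $\sd(b)\le Cd_\theta$. As $b_{-\cM}=\beta_{-\cM}$, inequality \eqref{re} gives
\[
\|b\|_2\le C(d_\theta+\lambda R_\theta).
\]
The constraint defining $\Theta$ says that $(\eta-t)\widehat m\T\alpha=\widehat m\T b$. By Lemma \ref{design},
\[
c\sigma^2|\eta-t|\le C\sigma d_\theta+\lambda\sqrt s\,\|b\|_2+\lambda R_\theta .
\]
Now use $\lambda\sqrt s\le\|\alpha\|_2\le2K\sigma$ and $\|\alpha\|_2\le2K^2$. The last two displays yield
\begin{equation}\label{step2}
\|\beta-\eta\alpha\|_2\le\|b\|_2+|\eta-t|\,\|\alpha\|_2\le C\big(d_\theta+\lambda R_\theta/\|\alpha\|_2\big).
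\end{equation}

\emph{Step 3: the iteration.} The diameter of $\Theta$ is at most $Cn$. Expansion in Legendre polynomials gives $\sup_J|\tilde a|\le CD\|\tilde a\|_{L^2(J)}$. Since $D^2\le Cn$, the vector $g^t=V(\theta^t)-\lambda\zeta^t$ satisfies $\|g^t\|^2\le Cnp$. With $h=(n^2p)^{-1}$, the projection in \eqref{update} gives
\[
\|\theta^{t+1}-\theta^*\|^2\le\|\theta^t-\theta^*\|^2-2h\langle g^t,\theta^*-\theta^t\rangle+h^2\|g^t\|^2 .
\]
Let $\mathrm{av}$ denote the average over $t\le n^5p$. Summing, and using convexity of the penalty, we find
\begin{equation}\label{step3}
\mathrm{av}\big\{\langle V(\theta^t),\theta^*-\theta^t\rangle+\lambda\|\beta^t_{-\cC}\|_1-\lambda\|\eta\alpha_{-\cC}\|_1\big\}\le C/n .
\end{equation}

\emph{Step 4: conclusion.} Write $r=r(\cC)$. For every $\theta\in\Theta$,
\[
\|\beta_{-\cC}\|_1-\|\eta\alpha_{-\cC}\|_1\ge R_\theta-\|(\beta-\eta\alpha)_{\cC\triangle\cM}\|_1
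\ge R_\theta-(r/\lambda)\|\beta-\eta\alpha\|_2 .
\]
Combining this with \eqref{step1}--\eqref{step3} gives
\[
\mathrm{av}\big(c\,d_{\theta^t}^2+\tfrac12\lambda R_{\theta^t}\big)\le Cr^2+Cr\,\mathrm{av}(d_{\theta^t})+\frac{Cr}{\|\alpha\|_2}\,\mathrm{av}(\lambda R_{\theta^t}).
\]
Since $r/\|\alpha\|_2\le1/A$, the last term can be absorbed on the left when $A$ is large. Hence $\mathrm{av}(d_{\theta^t}^2+\lambda R_{\theta^t})\le Cr^2$. By convexity of the norm and \eqref{step2},
\[
\|\widehat\beta(\cC)-\eta\alpha\|_2\le C\big(r+r^2/\|\alpha\|_2\big)\le Cr .
\]
This proves part 1.

For part 2, the choice $t=0$ shows that the loss never exceeds $\|\alpha\|_2^2\le4K^4$. This settles the case $\|\alpha\|_2<A\,r(\emptyset)$. Otherwise part 1 applies with $\cC=\emptyset$. Take $t=1/\eta$ on its event and $t=0$ elsewhere. The expected loss is then at most $B^4r(\emptyset)^2+4K^4B/n$, as required. \qed

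\subsection{Proof of Theorem \ref{selection}}

Put $e_k=|\cC_k\triangle\cM|$ and $x=s\log n/(n\lambda^2)$. The assumptions give $e_0\le2s$, $x\le s$, $\eps^2\le(1+x)\lambda^2\le2s\lambda^2$ and $\|\alpha\|_2\ge4A\lambda\sqrt s$. So $r(\cC_k)\le2\lambda\sqrt s\le\|\alpha\|_2/A$ whenever $e_k\le2s$.

Work on the event of Theorem \ref{main}, which covers all such sets at once. Every $j\in\cM$ has $|\eta\alpha_j|\ge2\gamma$. Therefore every $j\in\cC_{k+1}\triangle\cM$ has $|\widehat\beta_j(\cC_k)-\eta\alpha_j|\ge\gamma$. If $e_k\le2s$, then
\[
e_{k+1}\le B^2r(\cC_k)^2/\gamma^2\le(e_k+1+x)/4\le2s .
\]
By induction, $e_k\le2s\,4^{-k}+(1+x)/3$. For $4^k>6s$ this is less than $(2+x)/3$. As $e_k$ is an integer, it is zero if $x\le1$, and it is at most $x$ otherwise. \qed

\subsection{Proof of Theorem \ref{lower}}

Let $v=\frac18\sqrt{\log p/n}$, and first let the covariates be independent random signs. Form $s$ disjoint blocks of $\lfloor p/s\rfloor\ge p^{2/3}/2$ indices. In each block, choose one index uniformly and give it the coefficient $v$.

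Fix a block. Let $P$ be the joint law of the chosen indices and the data. Let $P_0$ be the same law with the coefficient in this block set to zero. Since $T$ is conditionally exponential,
\[
\mathrm{KL}(P,P_0)=2n(\cosh v-1)\le2nv^2=(\log p)/32 .
\]
Let $E$ be the event that the rule selects the chosen index of this block. Under $P_0$ that index is independent of the data, so $P_0(E)\le2p^{-1/3}$. The data processing inequality gives $P(E)\log\{1/P_0(E)\}\le\mathrm{KL}(P,P_0)+\log2$. Hence $P(E)\le1/4$ for large $p$.

To meet Condition 3, condition the design on $|\alpha\T Z|\le2$. Since $\|\alpha\|_2^2\le1/\log n$, Hoeffding's inequality bounds the discarded probability by $2n^{-2}$. The law of the sample changes by at most $4/n$ in total variation. The new design is symmetric. By the Khintchine and Cauchy--Schwarz inequalities, it satisfies
\[
\E|b\T Z|\ge(2^{-1/2}-\sqrt2/n)\|b\|_2\ge\|b\|_2/2 .
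\]
Thus Conditions 1--3 hold, and the expected proportion of active variables selected, averaged over $\alpha$, is at most $1/4+4/n\le1/2$. This proves the first assertion.

For the second, apply the first to the rule that selects the $s$ largest values of $|\tilde\beta_j|$. Pair each missed active index $j$ with a different selected inactive index $k$. Since $|\tilde\beta_k|\ge|\tilde\beta_j|$, we have $(t\tilde\beta_j-v)^2+(t\tilde\beta_k)^2\ge v^2/2$ for all $t$. The expected loss is therefore at least $sv^2/4=s\log p/(256n)$. \qed

\subsection{Proof of Theorem \ref{general}}

The proof of Theorem \ref{main} uses the form of $F$ only through Lemma \ref{approx}. Apart from that lemma, it requires of $D$ and $\eps$ only that $(s+D)\log n\le Cn\eps^2$ and $D^2\le Cn$. Both bounds hold here, so it suffices to check the lemma.

Since $|H-F^{-1}|\le K$, part (a) holds once $F^{-1}(u_1)-F^{-1}(u_0)\ge4K+1$. The values of $f^*$ lie in $J$ once $J$ contains $F\{F^{-1}(u_0)-2K\}$ and $F\{F^{-1}(u_1)+2K\}$. Part (b) holds because $F'$ is bounded, continuous and positive.

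Finally, $(F^{-1})'$ and $H$ have $\ell$ bounded derivatives on $J$ and $I$. By Jackson's theorem, such functions are within $CD^{-\ell}$ of polynomials of degree $D$. Our choice of $D$ gives $D^{-\ell}\le\eps$, and part (c) follows as before. \qed

\end{document}
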